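# Multistage stochastic programs with well-conditioned adjustment costs: polynomial oracle complexity under arbitrary interstage dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study multistage stochastic convex programs whose data process has arbitrary interstage dependence, has finitely but arbitrarily many scenarios, and is known only through a conditional simulator. We ask whether near-optimal decisions and Lagrange multipliers can be computed with an effort that is exponential neither in the number $T$ of stages nor in the number of state variables.

We show that they can when consecutive stages interact only through a smooth, strongly convex adjustment cost with bounded condition number $\kappa$. The other convex costs and hard constraints of each stage are arbitrary. A policy with normalized error $\varepsilon$ can be run with $T^{O(1)}\varepsilon^{-O(\kappa\ln 2\kappa)}$ simulator calls and one-stage operations. This count does not depend on the dimension of the state or on the data process.

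For general multistage linear programs, let $L$ bound the root mean square of optimal multipliers and $D$ that of optimal one-stage changes of the state. Penalization then gives cost error $O(\varepsilon LDT)$, with linking constraints violated by $O(\varepsilon D)$ in root mean square, in $T^{O(1)}\exp(O(\varepsilon^{-2}\ln^2\varepsilon^{-1}))$ operations. The size of the state space plays no role, and a factor exponential in a power of $1/\varepsilon$ is necessary.

Finally, the computed multipliers give sensitivities of the optimal value with explicit error bounds.

## 1. Introduction

Lagrange multipliers of a multistage stochastic program price its resources and determine the derivatives of its optimal value. Guigues, Shapiro and Cheng [10] compute them by applying Stochastic Dual Dynamic Programming (SDDP) to the dual problem. They treat interstage dependence by adding past data to the state, which requires an affine autoregressive structure. For this reason they set aside even a logarithmic autoregression for the demand of their inventory model. It is natural to ask when decisions and multipliers can be computed with no model of the dependence at all.

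The classical guarantees contain an exponential. For scenario trees [18] and dynamic stochastic approximation [12], it is in the number $T$ of stages. For SDDP on Lipschitz convex problems with stagewise independent data, it is in the state dimension [11, 13, 20]; see [1] for dimension-free bounds with strongly convex costs.

The closest results to ours are those of Zhang and Jaillet [19] and of Cetin, Chen and Goldberg [6], which follow the work [7] on optimal stopping. These authors evaluate a first-order method on the scenario tree recursively, and only where it is needed. They allow arbitrary dependence and reach total error $\varepsilon T$ with $\exp(\mathrm{poly}(1/\varepsilon))$ work per stage. This holds for domains and Lipschitz constants of order one in [19], and for normalized sparse packing programs in [6].

In these methods each gradient step adds a level of nested simulation, which is costly when the state has a long memory. Consider minimizing $\mathbb E\sum_t|x_t-x_{t-1}|^2$ subject to random convex constraints $x_t\in X_t$. In the variables $x_t$ the condition number is of order $T^2$. In the variables $x_t-x_{t-1}$ it is one, but projecting on the constraints is the original problem. We remove this obstacle, and obtain the following results.

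**Polynomial complexity for well-conditioned adjustment costs.** Suppose the stages are linked only by a smooth, strongly convex cost with condition number $\kappa$. Theorem 2.1 gives normalized error $\varepsilon$ with $T^{20}\varepsilon^{-O(\kappa\ln2\kappa)}$ operations. For bounded $\kappa$ this is polynomial in both $T$ and $1/\varepsilon$. No discounting, mixing, Markov structure or strong convexity in the level of the state is assumed. We know of no earlier polynomial bound for this class, even for the example above.

**Linear programs with accuracy measured by flows.** Theorem 2.2 applies to every multistage linear program with finitely many scenarios and a finite optimal value. The error per stage is $O(\varepsilon LD)$, where $L$ is the size of the multipliers and $D$ is the size of the *change* of the state in one stage. The policy is nearly feasible in general, and exactly feasible under a Lipschitz recourse condition. In a hydro-thermal system, $LD$ is roughly the value of the water moved in one stage. The bound of [19] involves the diameter $R$ of the state space instead. To reach our error, its exponent must be multiplied by $(R/D)^2$, which can be of order $T^2$ for large reservoirs. When $R/D$ is bounded, the bound of [19] is the better one.

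**Sensitivity analysis without Dynamic Programming equations.** The algorithm also returns multipliers. They approximate derivatives of the optimal value in the first setting and satisfy an approximate subgradient inequality in the second.

**Replacing $T$ stages by $\log T$ levels.** Our main tool is a nonanticipative embedding of the time axis into random trees of logarithmic depth and constant degree. It distorts quadratic adjustment costs by only an absolute constant, and it preserves all stagewise convex constraints. A node that acts on about $2^j$ stages is sampled about $2^j$ stages before it is used. This lead time makes the recursion polynomial.

Several ingredients are borrowed. Recursive evaluation on demand comes from [6, 19]. The multiscale decomposition is in the spirit of multilevel preconditioners [5] and random tree embeddings [2]. Averaging the solutions of scenario subproblems goes back to [16], and the replace-one stability argument is familiar from [4]. Conditional expectations are estimated as in multilevel Monte Carlo and multilevel Picard methods [8, 9]. The results are theoretical: the constants are large, and we report no experiments.

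The paper is organized as follows. Section 2 states the complexity results. Section 3 applies them to sensitivity analysis, and Section 4 describes the algorithm. All proofs are in the Appendix.

## 2. Multistage programs with arbitrary interstage dependence

### 2.1. Programs with adjustment costs

Let $\xi_1,\dots,\xi_T$ be the data process and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. We assume the following throughout.

**(A1)** The process has finitely many scenarios. Given $0\le t<T$ and any possible value of $\xi_{[t]}$, a simulator returns an independent draw from the conditional law of $\xi_{t+1}$.

The number of scenarios appears in none of our bounds. For a given $x_0\in\mathbb R^d$, consider the problem

$$
F^*=\min_{w=(x,u)}F(w),\qquad F(w)=\mathbb E\sum_{t=1}^T\big[g_t(x_t-x_{t-1},u_t)+h_t(x_t,u_t)\big]. \tag{2.1}
$$

The state $x_t\in\mathbb R^d$, the control $u_t\in\mathbb R^{d'}$ and the functions $g_t,h_t$ may depend on the whole of $\xi_{[t]}$. The case $d'=0$ is allowed. We write $|\cdot|$ for the Euclidean norm.

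**(A2)** For known $0<\mu\le M$, every $g_t$ is $\mu$-strongly convex with $M$-Lipschitz gradient. Every $h_t$ is proper, closed and convex, and may take the value $+\infty$.

Put $\kappa=M/\mu$. A *stage operation* is one of the following:

- an evaluation of $\nabla g_t$;
- a minimization of $h_t+\frac\lambda2|\cdot-a|^2$ for given $\lambda>0$ and $a$;
- a linear combination of two vectors of dimension at most $d+d'$.

A randomized policy may also use random numbers independent of the data, and expectations then include these numbers.

For a process $a$, and for a difference $(z,v)$ of two policies (so that $z_0=0$), let

$$
\|a\|_2^2=\mathbb E\sum_{t=1}^T|a_t|^2,\qquad \|(z,v)\|^2=\mathbb E\sum_{t=1}^T\big(|z_t-z_{t-1}|^2+|v_t|^2\big).
$$

The function $F$ is $\mu$-strongly convex for $\|\cdot\|$, so it has a unique minimizer $w^*$. Write

$$
(\pi_t(w),\chi_t(w))=\nabla g_t(x_t-x_{t-1},u_t).
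$$

Then $\pi^*=\pi(w^*)$ is the Lagrange multiplier of the equation defining the adjustment $x_t-x_{t-1}$. Let $w^0$ be the policy $(x_t,u_t)\equiv(x_0,0)$, which need not be feasible. We measure errors in units of

$$
\Delta=M\|w^*-w^0\|^2+\|\pi(w^0)\|_2^2/M .
$$

The algorithm does not need to know $\Delta$.

**Theorem 2.1.** *Let (A1) and (A2) hold and let $0<\varepsilon\le1/2$. The algorithm of Section 4 defines a randomized nonanticipative policy $w$ with*

$$
F(w)-F^*\le\varepsilon\Delta,\qquad \|\pi(w)-\pi^*\|_2^2\le2M\varepsilon\Delta .
$$

*In particular, $w$ satisfies all constraints contained in the $h_t$ with probability one. Running it for all $T$ stages takes at most $T^7\varepsilon^{-C\kappa\ln2\kappa}$ simulator calls and $T^{20}\varepsilon^{-C\kappa\ln2\kappa}$ stage operations, where $C$ is an absolute constant.*

### 2.2. Linear programs and penalization

Consider now the multistage linear program

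$$
\vartheta=\min_x\ \mathbb E\sum_{t=1}^Tf_t(x_{t-1},x_t),\qquad
f_t(x',x)=\min_{y\ge0}\{c_t^\top y:\ B_tx'+A_tx+C_ty=b_t\}. \tag{2.2}
$$

All vectors and matrices may depend on $\xi_{[t]}$. Give stage $t$ its own copy $x_t'$ of the incoming state, and put $r_t=x_t'-x_{t-1}$. If $\vartheta$ is finite, linear programming duality provides an optimal multiplier $\bar\pi$ for the constraints $r_t=0$. This means that

$$
\mathbb E\sum_t\big[f_t(x'_t,x_t)+\langle\bar\pi_t,r_t\rangle\big]\ge\vartheta\quad\text{for every policy }(x',x). \tag{2.3}
$$

By Jensen's inequality, (2.3) also holds for randomized policies.

**(A3)** The value $\vartheta$ is finite. Numbers $L,D>0$ are known such that some optimal solution $\bar x$ and some optimal multiplier $\bar\pi$ satisfy $\mathbb E\sum_t|\bar x_t-\bar x_{t-1}|^2\le D^2T$ and $\|\bar\pi\|_2^2\le L^2T$.

Relatively complete recourse is not required. We set $u_t=x_t-x_t'$ and apply Theorem 2.1 with

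$$
h_t(x,u)=f_t(x-u,x),\qquad g_t(a,u)=\frac\rho2|a-u|^2+\frac\gamma2|u|^2,\qquad \rho=\frac L{\varepsilon D},\quad\gamma=\frac{\varepsilon L}D . \tag{2.4}
$$

A stage operation is then at most a one-stage convex quadratic program.

**Theorem 2.2.** *Let (A1) and (A3) hold and let $0<\varepsilon\le1/2$. There is a randomized nonanticipative policy $(x',x)$ with*

$$
\mathbb E\sum_tf_t(x_t',x_t)+L\sqrt T\,\|r\|_2\le\vartheta+2\varepsilon LDT \tag{2.5}
$$

*and $\|r\|_2\le3\varepsilon D\sqrt T$. It can be run with $T^{20}\exp(C\varepsilon^{-2}\ln^2\varepsilon^{-1})$ simulator calls and stage operations, where $C$ is an absolute constant. If each $f_t(\cdot,x)$ is $L$-Lipschitz or identically $+\infty$, then $x$ is feasible for (2.2) and costs at most $\vartheta+2\varepsilon LDT$.*

The exponential factor cannot be replaced by a polynomial.

**Proposition 2.3.** *Suppose $\ell=\lfloor1/(14\sqrt\varepsilon)\rfloor\ge1$. Any algorithm that achieves (2.5) on all problems satisfying (A1) and (A3) makes at least $2^\ell$ simulator calls in some run, on some problem with $T=\ell+2$.*

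The proof of Theorem 2.2 uses $\kappa=9/\varepsilon^2$. Hence the exponent $C\kappa\ln2\kappa$ in Theorem 2.1 cannot be replaced by $O(\kappa^a)$ with $a<1/4$.

## 3. Sensitivity analysis

### 3.1. General case

**Proposition 3.1.**

*(i) Under (A1) and (A2), replace $x_t-x_{t-1}$ in (2.1) by $x_t-x_{t-1}-\beta_t(\theta,\xi_{[t]})$, where $\beta$ is differentiable in $\theta\in\mathbb R$ and vanishes at $\bar\theta$. Then the optimal value is differentiable at $\bar\theta$, and the policy of Theorem 2.1 satisfies*

$$
\Big|\frac{dF^*}{d\theta}(\bar\theta)+\mathbb E\sum_t\langle\pi_t(w),\partial_\theta\beta_t\rangle\Big|\le\sqrt{2M\varepsilon\Delta}\ \|\partial_\theta\beta\|_2 .
$$

*(ii) Under (A1) and (A3), let $\vartheta(\beta)$ be the value of (2.2) when the incoming state at stage $t$ is $x_{t-1}+\beta_t(\xi_{[t]})$. Suppose $\|\beta\|_2^2\le D^2T$, and that this problem has an optimal solution with $\mathbb E\sum_t|x_t-x_{t-1}-\beta_t|^2\le D^2T$. Then the policy of Theorem 2.2, with $\hat\pi_t=\rho r_t$, satisfies*

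$$
\vartheta(\beta)\ge\vartheta-\mathbb E\sum_t\langle\hat\pi_t,\beta_t\rangle-2\varepsilon LDT .
$$

### 3.2. Application to an inventory model

Let $x_t\in\mathbb R^d$ be the stocks of $d$ items and $\mathcal D_t(\theta,\xi_{[t]})$ their demands, assumed differentiable in $\theta$. The order is $x_t-x_{t-1}+\mathcal D_t$. Let $h_t$ contain the holding costs, the back-order costs and any joint storage limits.

If orders may have either sign and their cost is smooth and strongly convex, Theorem 2.1 applies. The derivative of the optimal value is then approximated by $\mathbb E\sum_t\langle\pi_t(w),\partial_\theta\mathcal D_t\rangle$. If orders are nonnegative and costs are piecewise linear, as in [10], Theorem 2.2 applies instead. In both cases, demands and prices may follow a logarithmic autoregression, or any other model driven by finitely supported innovations.

## 4. The multiscale algorithm

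### 4.1. Random trees

Let $J$ be the smallest integer with $2^J>T$, and put $n=2^{J+1}$. We extend time to all integers, with $\xi_t$ constant outside $\{1,\dots,T\}$.

The algorithm constructs policies $w^0,w^1,\dots$ and *histories* $Z^0_t,Z^1_t,\dots$. Here $Z_t^0=\xi_{[t]}$, and $Z_t^k$ consists of $Z_t^{k-1}$ together with the samples that iteration $k$ draws up to time $t$. The decision $w^k_t$ is a function of $Z_t^k$. Write $\pi^k=\pi(w^k)$ and $\pi^{-1}=0$.

The *random tree of iteration $k$* is defined as follows. Each node has a level $j\in\{0,\dots,J\}$ and a date $s\in2^j\mathbb Z$. Its *birth time* is $s-2^j+1$, and it carries a value of the history $Z^{k-1}$ at that time.

- The root has level $J$. Its date is uniform on $\{-2^J,0\}$, and its history has the unconditional law.
- A node of level $j\ge1$ and date $s$ has 18 conditionally independent children of level $j-1$. Each has date $s+2^{j-1}b$, where $b$ is a sum of two fresh fair bits. It is born $2^{j-1}(b+1)$ steps after its parent, and its history is a conditional continuation of the parent's.
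- A leaf of date $t\in\{1,\dots,T-1\}$ carries, for each $i=0,\dots,k-1$, a set of $m4^{k-1-i}$ independent continuations $Z^i_{t+1}$ of its history $Z^i_t$. The integer $m$ is fixed below.

These continuations define the *mark* of the leaf,

$$
\hat\zeta=\pi_t^{k-1}-\sum_{i=0}^{k-1}\big(\text{sample mean of }\pi^i_{t+1}-\pi^{i-1}_{t+1}\big). \tag{4.1}
$$

A leaf of date $T$ has mark $\pi_T^{k-1}$.

To each node $\nu$ we attach an unknown affine map $P_\nu:\mathbb R\to\mathbb R^d$, and to each leaf $\ell$ also an unknown $v_\ell\in\mathbb R^{d'}$. Let $X$ be the collection of these unknowns. For a node of level $j=j(\nu)$ and date $s=s_\nu$, put

$$
|P|_\nu^2=4^{-j}|P(s)|^2+|P'|^2,\qquad \eta_\nu=P_\nu-P_{\mathrm{parent}(\nu)},
$$

where $P'$ is the slope of $P$, and $\eta_\nu=P_\nu$ at the root. Write $y_\ell=P_\ell(s_\ell)$ and

$$
\mathcal E(X)=\sum_\nu18^{j(\nu)-J}|\eta_\nu|_\nu^2+18^{-J}\sum_\ell|v_\ell|^2 .
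$$

The *tree problem* is to minimize

$$
\Psi(X)=18^{-J}\sum_\ell\varphi_\ell(y_\ell,v_\ell)+\frac\lambda2\mathcal E(X). \tag{4.2}
$$

For a leaf of date $t\in\{1,\dots,T\}$, with $(x,u)=w^{k-1}$ and all quantities evaluated at the history of the leaf,

$$
\varphi_\ell(y,v)=h_t(x_t+y,u_t+v)+\langle\hat\zeta_\ell,y\rangle+\langle\chi_t(w^{k-1}),v\rangle .
$$

For $t\le0$, $\varphi_\ell$ is zero at $(0,0)$ and $+\infty$ elsewhere. For $t>T$, $\varphi_\ell=0$.

We solve (4.2) approximately. Given the other unknowns, those of a leaf are eliminated by one stage operation. On the resulting smooth function we take $12\cdot81^J$ gradient steps from zero, in the inner product of $\mathcal E$, with step size $1/(3\cdot9^J\lambda)$. Call the result $\hat X$.

### 4.2. Description of the algorithm

**Initialization.** Let $C_1\ge1$ and $C_2\ge4$ be the absolute constants of Proposition 4.1. Set $k=1$ and

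$$
\lambda=2C_2M,\quad\Lambda=2C_1C_2,\quad\alpha=\frac1{1+2\Lambda\kappa},\quad m=\Big\lceil\frac{64}\alpha\Big\rceil,\quad K=1+\Big\lceil\frac2\alpha\ln\frac\Lambda\varepsilon\Big\rceil .
$$

**Step 1: sampling.** For each level $j$ and date $s\in2^j\mathbb Z\cap[-2^J,2^{J+1}]$, consider the node of level $j$ and date $s$ that carries the current history $Z^{k-1}_{s-2^j+1}$. If $j\ge1$, draw 17 independent child subtrees of this node. If $j=0$, draw the continuations defining its mark. We call this sample the *fan* $(k,j,s)$, and say that it is born at time $s-2^j+1$. Let $Z_t^k$ consist of $Z_t^{k-1}$ and the fans of iteration $k$ born by time $t$.

**Step 2: tree problems.** A *chain* is a possible sequence $(s_J,\dots,s_0)$ of dates from the root to a leaf. For each chain, form the line of nodes $\nu_J,\dots,\nu_0$ with these dates and the current history. We call it the *spine*. Attach the fan $(k,j,s_j)$ to $\nu_j$ for every $j$, and compute $\hat X$ on the resulting tree.

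**Step 3: averaging.** Let the chain be random, with the law described in Section 4.1, and independent of $Z^k$. For $1\le t\le T$ set

$$
w_t^k=w_t^{k-1}+\mathbb E\big[(\hat y_{\nu_0},\hat v_{\nu_0})\,\big|\,Z^k,\ s_0=t\big]. \tag{4.3}
$$

This is a weighted sum over at most $2\cdot3^J$ chains.

**Step 4.** If $k=K$, return $w^K$. Otherwise increase $k$ by one and return to Step 1.

The right side of (4.3) uses only $Z_t^{k-1}$ and fans with dates at most $t$, so $w^k$ is nonanticipative.

These steps define the policy, but a run does not execute them in full. At stage $t$ it evaluates $w_t^K$ on the observed history by recursion, and stores everything it computes. The dates and data values in a fan are drawn when the fan is first needed. Fans of earlier iterations born along its simulated paths are in turn drawn only when needed. The sampling laws do not depend on any computed decision, so this does not change the law of the policy.

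### 4.3. Properties of the algorithm

The first proposition compares the norm on policies with the energy $\mathcal E$, in both directions.

**Proposition 4.1.** *There are absolute constants $C_1,C_2$ such that the following hold at every iteration $k$, for any $\lambda>0$.*

*(i) Let $(z,v)$ be adapted to $Z^{k-1}$, with $z_0=0$. There is a choice $X'$ of the unknowns on the random tree, not depending on the marks, such that $n\,\mathbb E\,\mathcal E(X')\le C_1\|(z,v)\|^2$. It satisfies $(y_\ell,v_\ell)=(z_t,v_t)$ at leaves of date $t\in\{1,\dots,T\}$, and $(y_\ell,v_\ell)=0$ at leaves of date $t\le0$.*

*(ii) $\|w^k-w^{k-1}\|^2\le C_2\,n\,\mathbb E\,\mathcal E(\hat X)$.*

It follows that an iteration behaves like a proximal gradient step in the norm $\|\cdot\|$.

**Proposition 4.2.** *For every policy $\bar w$ adapted to $Z^{k-1}$,*

$$
F(w^k)\le F(\bar w)+\Lambda M\|\bar w-w^{k-1}\|^2+\frac{\sigma_k^2}M,\qquad\text{where}\quad
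\sigma_k^2=\sum_{i=0}^{k-1}\frac{\|\pi^i-\pi^{i-1}\|_2^2}{m4^{k-1-i}} .
$$

Finally, each iteration multiplies the work by a factor independent of $T$, although the trees have size polynomial in $T$.

**Proposition 4.3.** *Let $B=10\cdot128^2m$. A run of $w^K$ uses $O(T^7B^K)$ simulator calls and $O(KT^{20}B^K)$ stage operations.*

## 5. Appendix

We prove Propositions 4.1–4.3 first, and then the results of Sections 2 and 3. All random objects take finitely many values. We begin with four facts and two lemmas.

**(a) Histories.** A fan is generated from the history at its birth by independent random numbers. Hence, for $i\le k$, the future of $Z^i$ has the same conditional law given $Z^k_t$ as given $Z^i_t$. If $w$ is adapted to $Z^k$, then $\mathbb E[w\mid\xi_{[T]}]$ is therefore a nonanticipative policy, and by Jensen's inequality it costs no more than $w$. So $w^*$ is also optimal among policies adapted to $Z^k$.

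A convex function $g$ with $M$-Lipschitz gradient satisfies
$$
g(a)-g(a')-\langle\nabla g(a'),a-a'\rangle\ge\frac{|\nabla g(a)-\nabla g(a')|^2}{2M}
$$
by [15, Theorem 2.1.5]. Combined with the optimality condition at $w^*$, this gives

$$
\|\pi(w)-\pi^*\|_2^2\le2M\,(F(w)-F^*). \tag{5.1}
$$

**(b) Dates.** In a random chain, $s_j=s_J+\sum_{j\le i<J}2^i(\omega_i+\omega_i')$ with independent fair bits $\omega_i,\omega_i'$. The variable $s_J+\sum_{j\le i<J}2^i\omega_i$ is uniform on $2^j\mathbb Z\cap[-2^J,2^J)$. Hence

$$
\mathbb P(s_j=s)\le2^j/n\ \text{ for all }s,\qquad \mathbb P(s_0=t)=1/n\ \text{ for }0\le t\le T. \tag{5.2}
$$

Moreover, $s_0-s_j$ is independent of $(s_J,\dots,s_j)$, and it is the sum of two independent uniform variables on $\{0,\dots,2^j-1\}$. It equals $a$ with probability $2^{-j}\psi_j(a)$, where

$$
\psi_j(a)=2^{-j}\max\{0,\min(a+1,\,2^{j+1}-1-a)\}.
$$

**(c) Symmetry.** With a random chain, the tree of Step 2 has the law of the random tree of Section 4.1, the spine being the line of first children. This law is invariant under permutations of children. Both $\hat X$ and the exact minimizer $X^*$ of (4.2) respect these permutations. So the expected average of a node quantity over level $j$ equals its expectation at $\nu_j$. We write $P_j,\eta_j,|\cdot|_j$ for the objects at $\nu_j$.

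**(d) Change of level.** From a parent to a child, the coordinates $(2^{-j}P(s),P')$ are multiplied by the matrix $\begin{pmatrix}2&b\\0&1\end{pmatrix}$, where $0\le b\le2$. Thus

$$
|P|_{\mathrm{child}}\le3|P|_{\mathrm{parent}} . \tag{5.3}
$$

Hence $|y_\ell|\le\sum_\nu3^{j(\nu)}|\eta_\nu|_\nu$, where the sum is over $\ell$ and its ancestors. The Cauchy–Schwarz inequality gives

$$
18^{-J}\sum_\ell|y_\ell|^2\le2\cdot9^J\mathcal E(X). \tag{5.4}
$$

**Lemma 5.1.** *For $0\le j\le J$ and $s\in2^j\mathbb Z$, let $e_{j,s}:\mathbb Z\to\mathbb R$ vanish outside the window $|t-s|\le8\cdot2^j$, have sum zero, and have total variation at most $c$. There is an absolute constant $C_0$ such that, for finitely supported families of vectors $a_{j,s}$ and $q_t$,*

$$
\sum_t\Big|\sum_{j,s}e_{j,s}(t)a_{j,s}\Big|^2\le C_0c^2\sum_{j,s}2^j|a_{j,s}|^2,\qquad
\sum_{j,s}2^{-j}\Big|\sum_te_{j,s}(t)q_t\Big|^2\le C_0c^2\sum_t|q_t|^2 .
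$$

**Proof.** This is a standard almost-orthogonality argument. Fix $i\le j$ and let $\Gamma_{rs}=\sum_te_{i,r}(t)e_{j,s}(t)$. The sequence $e_{i,r}$ has sum zero and $\ell_1$ norm at most $17c2^i$. So $|\Gamma_{rs}|$ is at most $17c2^i$ times the variation of $e_{j,s}$ on the window of $(i,r)$.

Each integer lies in at most 17 windows of level $i$, and each such window meets at most 33 windows of level $j$. Thus all row and column sums of $|\Gamma|$ are at most $561c^22^i$, and so is the operator norm of $\Gamma$. With $A_j^2=2^j\sum_s|a_{j,s}|^2$, the left side of the first inequality is at most

$$
561c^2\sum_{i,j}2^{-|i-j|/2}A_iA_j\le C_0c^2\sum_jA_j^2 .
$$

The second inequality is the adjoint of the first. $\square$

**Lemma 5.2.** *We have $\mathcal E(\hat X-X^*)\le\frac14\,9^{-J}\mathcal E(X^*)$, and $\Psi(\hat X)\le\Psi(X)+\frac\lambda2\mathcal E(X)$ for every $X$.*

**Proof.** Eliminating the unknowns of a leaf $\ell$ leaves a convex function of $P_{\mathrm{parent}(\ell)}(s_\ell)$. It is a Moreau envelope, so its gradient is $\lambda$-Lipschitz. By (5.4), the reduced objective has a $3\cdot9^J\lambda$-Lipschitz gradient in the norm $\mathcal E^{1/2}$.

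For a convex function with $M'$-Lipschitz gradient, $N$ gradient steps of size $1/M'$ give error at most $M'R^2/(2N)$, where $R$ is the initial distance to a minimizer [3, Theorem 3.1]. Therefore

$$
\Psi(\hat X)\le\Psi(X^*)+\tfrac\lambda8\,9^{-J}\mathcal E(X^*).
$$

Strong convexity gives $\Psi(X^*)+\frac\lambda2\mathcal E(X-X^*)\le\Psi(X)$ for every $X$. Taking $X=\hat X$ proves the first claim. The second follows from $\mathcal E(X^*)\le2\mathcal E(X)+2\mathcal E(X-X^*)$. $\square$

**Proof of Proposition 4.1(i).** Put $z_t=0$ for $t\le0$, $z_t=z_T$ for $t\ge T$, and $v_t=0$ outside $\{1,\dots,T\}$. Write $\dot z_t=z_t-z_{t-1}$. At a node of level $j$ born at time $r$, choose

$$
P_\nu(t)=z_r+(t-r)\,2^{-j}(z_r-z_{r-2^j}).
$$

This is a function of the history of the node. At a leaf of date $t$ we have $r=t$, so $y_\ell=z_t$, and we choose $v_\ell=v_t$. At the root $r\le0$, so $P_\nu=0$.

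Consider a node of level $j<J$ and date $s$ whose parent has date $s-2^jb$. Each of the two vectors $2^{-j}\eta_\nu(s)$ and $\eta'_\nu$ has the form $2^{-j}\sum_te(t)\dot z_t$, where $e$ depends only on $(j,s,b)$. The sequence $e$ is a combination of at most three indicators of intervals in $[s-6\cdot2^j,s]$, with coefficients of modulus at most 2. Both expressions vanish when $z$ is replaced by an affine function of time, so $\sum_te(t)=0$.

By (5.2), the spine node $\nu_j$ has a given pair $(s,b)$ with probability at most $2^{j+1}/n$, and the chain is independent of $z$. Apply the second inequality of Lemma 5.1 for each of the three values of $b$ and each of the two coordinates. This bounds $n\sum_j\mathbb E|\eta_j|_j^2$ by an absolute constant times $\mathbb E\sum_t|\dot z_t|^2$. Finally, $n\,\mathbb E|v_{\nu_0}|^2=\|v\|_2^2$. $\square$

**Proof of Proposition 4.1(ii).** We first use the exact minimizer $X^*$ in place of $\hat X$. The difficulty is that $P_j$ depends on the part of the spine below $\nu_j$.

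*Stability.* Let $\mathcal G_0$ be the $\sigma$-algebra generated by the whole tree. For $j\ge1$, let $\mathcal G_j$ be generated by the tree with the subtree rooted at $\nu_{j-1}$ deleted.

Fix $j<J$. Replace the subtree rooted at $\nu_j$, including the date and history of $\nu_j$, by a conditionally independent copy given $\mathcal G_{j+1}$. Denote the new quantities by tildes and the differences by $\delta$.

The terms of $\Psi$ belonging to nodes outside this subtree are the same in both problems. They form a $\lambda$-strongly convex function of the outside unknowns, for the corresponding part of $\mathcal E$. The only other term containing outside unknowns is $18^{j-J}\frac\lambda2|P_j-P_{j+1}|_j^2$. Adding the two optimality conditions and using (5.3), we get

$$
\sum_{i>j}18^{i-j}|\delta\eta_i|_i^2
\le\langle\eta_j,\delta P_{j+1}\rangle_{\nu_j}-\langle\tilde\eta_j,\delta P_{j+1}\rangle_{\tilde\nu_j}
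\le3|\delta P_{j+1}|_{j+1}\big(|\eta_j|_{\nu_j}+|\tilde\eta_j|_{\tilde\nu_j}\big).
$$

On the other hand, (5.3), the Cauchy–Schwarz inequality and $\sum_{a\ge1}(9/18)^a=1$ give

$$
9|\delta P_{j+1}|_{j+1}^2\le\Big(\sum_{i>j}3^{i-j}|\delta\eta_i|_i\Big)^2\le\sum_{i>j}18^{i-j}|\delta\eta_i|_i^2 .
$$

Hence $3|\delta P_{j+1}|_{j+1}\le|\eta_j|_{\nu_j}+|\tilde\eta_j|_{\tilde\nu_j}$. Put $Q_j=\mathbb E[P_j\mid\mathcal G_j]$ and $Q_{J+1}=0$. The two copies are conditionally independent and identically distributed, so

$$
9\,\mathbb E|P_{j+1}-Q_{j+1}|_{j+1}^2=\tfrac92\,\mathbb E|\delta P_{j+1}|_{j+1}^2\le2\,\mathbb E|\eta_j|_j^2 .
$$

Let $R_j=Q_j-Q_{j+1}$. For $j<J$ we have $R_j=\mathbb E[\eta_j+P_{j+1}-Q_{j+1}\mid\mathcal G_j]$, and $R_J=\mathbb E[\eta_J\mid\mathcal G_J]$. The norm $|\cdot|_j$ is $\mathcal G_j$-measurable. By Jensen's inequality and (5.3),

$$
\mathbb E|R_j|_j^2\le6\,\mathbb E|\eta_j|_j^2,\qquad 0\le j\le J. \tag{5.5}
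$$

*Averaging.* We have $y_{\nu_0}=\sum_jR_j(s_0)$. The map $R_j$ is a function of $Z^k$ and $(s_J,\dots,s_j)$ only. Define the affine maps

$$
\bar R_{j,s}=n2^{-j}\,\mathbb E[R_j\mathbf 1_{\{s_j=s\}}\mid Z^k],
$$

and write $\bar R_{j,s}(t)=2^ja_{j,s}+(t-s)a'_{j,s}$. By (5.2), the Cauchy–Schwarz inequality and (5.5),

$$
\mathbb E\sum_{j,s}2^j\big(|a_{j,s}|^2+|a'_{j,s}|^2\big)\le n\sum_j\mathbb E|R_j|_j^2\le6n\,\mathbb E\,\mathcal E(X^*). \tag{5.6}
$$

Let $(z_t,v_t)=\mathbb E[(y_{\nu_0},v_{\nu_0})\mid Z^k,s_0=t]$ for $0\le t\le T$. The constraint at leaves of date $0$ gives $z_0=0$. By (b),

$$
z_t=\sum_{j,s}\psi_j(t-s)\big(2^ja_{j,s}+(t-s)a'_{j,s}\big),\qquad 0\le t\le T .
$$

Consider the first differences in $t$ of $2^j\psi_j(t-s)$ and of $(t-s)\psi_j(t-s)$. Each has sum zero and is bounded by 3. Each is affine on $[s,s+2^j)$ and on $[s+2^j,s+2^{j+1})$, and vanishes elsewhere. The first inequality of Lemma 5.1 and (5.6) therefore bound $\mathbb E\sum_{t=1}^T|z_t-z_{t-1}|^2$ by an absolute constant times $n\,\mathbb E\,\mathcal E(X^*)$. Jensen's inequality gives $\|v\|_2^2\le n\,\mathbb E\,\mathcal E(X^*)$.

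*Inexact solution.* Let $(\hat z,\hat v)=w^k-w^{k-1}$. By Jensen's inequality, (5.4) and Lemma 5.2,

$$
\|(\hat z-z,\hat v-v)\|^2\le4\|\hat z-z\|_2^2+\|\hat v-v\|_2^2\le3n\,\mathbb E\,\mathcal E(X^*).
$$

Lemma 5.2 also gives $\mathcal E(X^*)\le4\mathcal E(\hat X)$. This completes the proof. $\square$

**Proof of Proposition 4.2.** Write $w=w^{k-1}$ and $F=G+H$, where $G$ collects the $g_t$ and $H$ the $h_t$. Let
$$
\zeta_t=\pi^{k-1}_t-\mathbb E[\pi^{k-1}_{t+1}\mid Z_t^{k-1}],\qquad \pi^{k-1}_{T+1}=0 .
$$
For $(z,v)$ adapted to $Z^k$, put

$$
\mathcal L(z,v)=G(w)+\mathbb E\sum_t\big[\langle\zeta_t,z_t\rangle+\langle\chi_t(w),v_t\rangle\big]+H(w+(z,v)).
$$

By summation by parts and (a), the middle term is the derivative of $G$ at $w$ in the direction $(z,v)$. Hence

$$
\mathcal L(z,v)\le F(w+(z,v))\le\mathcal L(z,v)+\tfrac M2\|(z,v)\|^2 .
$$

Let $\Phi(X)$ be the first term of (4.2) with each mark replaced by the corresponding $\zeta_t$. Jensen's inequality in (4.3), together with (5.2) and (c), gives $\mathcal L(w^k-w)\le G(w)+n\,\mathbb E\Phi(\hat X)$. Since $MC_2/2=\lambda/4$, Proposition 4.1(ii) yields

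$$
F(w^k)\le G(w)+n\,\mathbb E\big[\Phi(\hat X)+\tfrac\lambda4\mathcal E(\hat X)\big]. \tag{5.7}
$$

Let $\varrho_\ell=\hat\zeta_\ell-\zeta_t$ at leaves of date $t\in\{1,\dots,T\}$, and $\varrho_\ell=0$ at the others. Given the dates and histories of the tree, these errors are independent. They have mean zero by (4.1) and (a), and $n\,\mathbb E|\varrho_{\nu_0}|^2\le\sigma_k^2$.

Write $\ell\preceq\nu$ if $\ell$ lies in the subtree of $\nu$. Then $y_\ell=\sum_{\nu\succeq\ell}[\eta_\nu(s_\nu)+(s_\ell-s_\nu)\eta_\nu']$. Thus, for every $X$,

$$
\Big|18^{-J}\sum_\ell\langle\varrho_\ell,y_\ell\rangle\Big|\le S\,\mathcal E(X)^{1/2}\le\frac{S^2}\lambda+\frac\lambda4\mathcal E(X),
$$

where, with $j=j(\nu)$,

$$
S^2=\sum_\nu18^{j-J}\Big(\Big|18^{-j}\sum_{\ell\preceq\nu}2^j\varrho_\ell\Big|^2+\Big|18^{-j}\sum_{\ell\preceq\nu}(s_\ell-s_\nu)\varrho_\ell\Big|^2\Big).
$$

Since $0\le s_\ell-s_\nu\le2^{j+1}$, orthogonality of the errors gives
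$$
n\,\mathbb ES^2\le5\sigma_k^2\sum_{j\ge0}(4/18)^j\le7\sigma_k^2 .
$$
As $\lambda\ge8M$, (5.7) becomes

$$
F(w^k)\le G(w)+n\,\mathbb E\Psi(\hat X)+\sigma_k^2/M .
$$

Now take $X'$ from Proposition 4.1(i) for $(z,v)=\bar w-w$. It does not depend on the marks, so Lemma 5.2 gives $\mathbb E\Psi(\hat X)\le\mathbb E[\Phi(X')+\lambda\mathcal E(X')]$. It remains to note that
$$
G(w)+n\,\mathbb E\Phi(X')=\mathcal L(\bar w-w)\le F(\bar w),\qquad \lambda n\,\mathbb E\,\mathcal E(X')\le\Lambda M\|\bar w-w\|^2 .\qquad\square
$$

**Proof of Proposition 4.3.** An *edge of type* $(k,j)$, with $j\ge1$, is the simulated stretch of history from a node of level $j$ to one of its children, in a fan of iteration $k$. A one-step continuation of $Z^i$ used in a mark is an edge of type $(i+1,0)$. Only fans of iterations $k'<k$ are born on an edge of type $(k,j)$.

Fix such an edge. Let $s$ be the date of the node where it starts, and put $r_0=s-2^j$.

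*Claim.* Every evaluation of $w^{k'}_t$ on a history that enters this edge has $k'<k$ and

$$
t\le r_0+3^{k-k'}2^j . \tag{5.8}
$$

We argue by induction along the recursive calls. Such an evaluation is requested in one of three ways.

1. It is requested by a leaf, or a mark, of the fan containing the edge. Then $k'<k$ and $t\le s+2^{j+1}-1<r_0+3\cdot2^j$.
2. It is requested by an evaluation of a later iterate, at the same or a later time, on an extension of the same history. Then (5.8) is inherited.
3. It is requested by a leaf or a mark of a fan $(k'',j'',s'')$ with $k''>k'$, born on the edge or on a continuation of it. This fan was needed by an evaluation of $w^{k''}$ at a time at least $s''$, on a history entering the edge. So $s''\le r_0+3^{k-k''}2^j$. The fan is born after the edge starts, so $2^{j''}\le s''-r_0$. Therefore
$$
t\le s''+2^{j''+1}\le r_0+3(s''-r_0)\le r_0+3^{k-k'}2^j .
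$$

This proves the claim. In particular, if a fan $(k-l,i,s')$ born on the edge is ever needed, then $2^i\le s'-r_0\le3^l2^j$. Hence $i\le j+2l$.

Let $W(k,j)$ be the largest possible number of steps simulated below a node of level $j$ of iteration $k$, counting all nested fans. An edge of type $(k,j)$ with $j\ge1$ has at most $2^{j+1}$ steps, so it contains at most $1+2^{j+1-i}$ birth times of level $i$. An edge of type $(k,0)$ contains at most one birth time of each level. Thus

$$
W(k,j)\le18\Big[2^{j+1}+W(k,j-1)+\sum_{l=1}^{k-1}\sum_{i=0}^{j+2l}(1+2^{j+1-i})W(k-l,i)\Big],\qquad j\ge1,
$$

$$
W(k,0)\le\sum_{k'=1}^km4^{k-k'}\Big[1+\sum_{l=1}^{k'-1}\sum_{i=0}^{2l}W(k'-l,i)\Big].
$$

Put $A=128$, so that $B=10mA^2\ge640A^2$. We show that $W(k,j)\le B^kA^j$, by induction on $k$ and then on $j$.

For $j=0$, the bracket is at most $1+2\sum_{l\ge1}B^{k'-l}A^{2l}\le5A^2B^{k'-1}$. So $W(k,0)\le10mA^2B^{k-1}=B^k$.

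For $j\ge1$, we have $\sum_{i\le j+2l}(1+2^{j+1-i})A^i\le6A^{j+2l}$. The double sum is therefore at most $12A^{j+2}B^{k-1}$. After multiplication by 18, the three terms of the bracket contribute at most $\frac14$, $\frac14$ and $\frac12$ of $B^kA^j$. This completes the induction.

On the observed path, at most $2^{J+1-j}$ fans of level $j$ are needed in each iteration. The total number of simulated steps is at most

$$
\sum_{k\le K}\sum_{j\le J}2^{J+1-j}B^kA^j\le8B^K128^J=O(T^7B^K).
$$

At most $K$ iterates are evaluated at each simulated or observed step. An evaluation solves at most $2\cdot3^J$ tree problems. Each of these takes $12\cdot81^J$ gradient steps of $O(J18^J)$ stage operations. Since $3\cdot81\cdot18<2^{13}$, an evaluation takes $O(T^{13})$ operations. $\square$

**Proof of Theorem 2.1.** Let $\delta_k=F(w^k)-F^*$ and $\tau=1-\alpha/2\ge1/2$. We show by induction that

$$
\delta_k\le\Lambda\Delta\,\tau^{k-1},\qquad k\ge1. \tag{5.9}
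$$

For $k=1$, take $\bar w=w^*$ in Proposition 4.2.

For $k\ge2$, take $\bar w=(1-\alpha)w^{k-1}+\alpha w^*$. Strong convexity gives

$$
F(\bar w)-F^*\le(1-\alpha)\delta_{k-1}-\tfrac\mu2\alpha(1-\alpha)\|w^*-w^{k-1}\|^2 .
$$

Our choice of $\alpha$ makes $\frac\mu2\alpha(1-\alpha)=\Lambda M\alpha^2$. Hence $\delta_k\le(1-\alpha)\delta_{k-1}+\sigma_k^2/M$.

By (5.1) and the induction hypothesis, $\|\pi^i-\pi^*\|_2^2\le2M\Lambda\Delta\tau^{i-1}$ for $1\le i<k$. This also holds for $i=0$, because $\|\pi^0-\pi^*\|_2^2\le M^2\|w^0-w^*\|^2\le M\Delta$. Together with $\|\pi^0\|_2^2\le M\Delta$, we get
$$
\|\pi^i-\pi^{i-1}\|_2^2\le8M\Lambda\Delta\tau^{i-2},\qquad 0\le i<k .
$$
As $4\tau\ge2$,

$$
\frac{\sigma_k^2}M\le\frac{16\Lambda\Delta}m\tau^{k-3}\le\frac\alpha2\Lambda\Delta\tau^{k-2}.
$$

This proves (5.9). So $\delta_K\le\varepsilon\Delta$, and (5.1) gives the bound on the multipliers. Finally, $B=O(\kappa)$ and $K=O(\kappa\ln\varepsilon^{-1})$. Proposition 4.3 gives the operation counts, the constant factors being absorbed because $\varepsilon\le1/2$. $\square$

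**Proof of Theorem 2.2.** The Hessian of $g_t$ in (2.4) consists of identical $2\times2$ blocks with trace $2\rho+\gamma\le3\rho$ and determinant $\rho\gamma$. So (A2) holds with $M=3\rho$ and $\mu=\gamma/3$, and $\kappa=9/\varepsilon^2$. Put $U=\varepsilon LDT$, and for any policy define $\varsigma\ge0$ by $\|r\|_2=\varsigma\varepsilon D\sqrt T$. By (2.3), $H(w)\ge\vartheta-\varsigma U$. Hence

$$
F(w)\ge H(w)+\varsigma^2U/2\ge\vartheta+(\varsigma^2/2-\varsigma)U\ge\vartheta-U/2 . \tag{5.10}
$$

The policy $\bar w_t=(\bar x_t,\bar x_t-\bar x_{t-1})$ has $F(\bar w)\le\vartheta+U/2$ and $\|\bar w-w^0\|^2\le2D^2T$. By strong convexity, $\|\bar w-w^*\|^2\le2U/\mu=6D^2T$. So $\|w^*-w^0\|^2\le15D^2T$. Since $\pi(w^0)=0$, we get $\Delta\le45U/\varepsilon^2$.

Apply Theorem 2.1 with accuracy $\varepsilon^4/270$. This has the stated cost and gives

$$
F(w)-F^*\le\varepsilon^2U/6 . \tag{5.11}
$$

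In particular $F(w)\le\vartheta+U$. By (5.10), $\varsigma^2/2-\varsigma\le1$, so $\varsigma<3$. Moreover,

$$
H(w)+L\sqrt T\|r\|_2\le\vartheta+(1+\varsigma-\varsigma^2/2)U\le\vartheta+2U,
$$

which is (2.5). The last assertion follows from $f_t(x_{t-1},x_t)\le f_t(x_t',x_t)+L|r_t|$ and $\mathbb E\sum_t|r_t|\le\sqrt T\|r\|_2$. $\square$

**Proof of Proposition 3.1.** (i) The optimal value is a finite convex function of the perturbation $\beta$. Using the policy $w^*$ bounds it above by
$$
F^*-\mathbb E\sum_t\langle\pi_t^*,\beta_t\rangle+\tfrac M2\|\beta\|_2^2,
$$
with equality at $\beta=0$. It is therefore differentiable at $0$, with gradient $-\pi^*$. The chain rule, the Cauchy–Schwarz inequality and Theorem 2.1 give the claim.

(ii) In (2.4) we have $\pi(w)=\rho r$. Linearizing the penalty at $w^*$ shows that $w^*$ minimizes

$$
H(w)+\tfrac\gamma2\|u\|_2^2+\mathbb E\sum_t\langle\pi^*_t,r_t\rangle .
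$$

The minimum equals $F^*+\frac\rho2\|r^*\|_2^2$, which is at least $\vartheta-U/2$ by (5.10). The optimal solution of the perturbed problem has $r=\beta$ and $\frac\gamma2\|u\|_2^2\le U/2$. Hence
$$
\vartheta(\beta)\ge\vartheta-\mathbb E\sum_t\langle\pi_t^*,\beta_t\rangle-U .
$$
By (5.1) and (5.11), $\|\hat\pi-\pi^*\|_2\le\varepsilon L\sqrt T$. Replacing $\pi^*$ by $\hat\pi$ thus changes the right side by at most $U$. $\square$

**Proof of Proposition 2.3.** The construction combines secret sharing [17] with the soundness argument of the sum-check protocol [14].

*The problems.* Choose a prime $p$ with $8\ell<p\le16\ell$. We label the words $\omega$ of length at most $\ell$ over $\mathbb F_p\setminus\{0\}$. The empty word gets a uniform label $a_\emptyset\in\mathbb F_p$. For a letter $c$, we set $a_{\omega c}=a_\omega+cb_\omega$, where the $b_\omega\in\mathbb F_p$ are independent and uniform. Each labeling defines a problem with $T=\ell+2$. In it, $\xi_1$ is constant, $\xi_2,\dots,\xi_{\ell+1}$ are independent uniform letters, and $\xi_T$ is the label of the word they form.

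The state lies in $\mathbb R^{p^2}$. All $f_t$ require $x'$ and $x$ to be probability vectors on pairs $(a,b)\in\mathbb F_p^2$, and $x_0$ is any such vector. We call $a$ the *claim*.

- At stage 1 there is no other constraint and no cost.
- At stages $2\le t\le\ell+1$, the law of $a$ under $x$ must equal the law of $a+\xi_tb$ under $x'$. There is no cost.
- At stage $T$ we require $x=x'$, and the cost is the mass that $x'$ gives to $\{a\ne\xi_T\}$.

Following the true pairs $(a_\omega,b_\omega)$ costs nothing. So $\vartheta=0$, and $D=\sqrt2$ is admissible.

Let $V_t\in[0,1]^{p^2}$ list the optimal costs-to-go from each incoming pair, given $\xi_{[t]}$, and let $V_{T+1}=0$. For $t\ge2$ and all $x',x$,
$$
f_t(x',x)+\mathbb E[\langle V_{t+1},x\rangle\mid\xi_{[t]}]\ge\langle V_t,x'\rangle .
$$
Summing over $t$ gives

$$
\mathbb E\sum_tf_t(x_t',x_t)-\mathbb E\sum_{t\ge2}\langle V_t,r_t\rangle\ge\mathbb E\langle V_2,x_1\rangle\ge0 .
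$$

So $\bar\pi_1=0$ and $\bar\pi_t=-V_t$ form an optimal multiplier, and $L=p$ is admissible. A policy satisfying (2.5) therefore has

$$
\mathbb E\langle V_2,x_1\rangle\le2\sqrt2\,\varepsilon p(\ell+2)\le136\,\varepsilon\ell^2<3/4 . \tag{5.12}
$$

*The root label is hidden.* Whatever $b$ is chosen, a false claim becomes true for at most one letter. Hence $\mathbb EV_2(a,b)\ge1-\ell/(p-1)\ge7/8$ whenever $a\ne a_\emptyset$.

The labels of any set of fewer than $2^\ell$ words of length $\ell$ are jointly independent of $a_\emptyset$. This follows by induction on $\ell$, the case $\ell=0$ being empty. At most one first letter $c$ is shared by $2^{\ell-1}$ or more of the words. For every other first letter, the joint law of the corresponding labels does not depend on the label of that letter, by the induction hypothesis. The subtrees are conditionally independent given the labels of the letters, and the single label $a_c$ is uniform and independent of $a_\emptyset$.

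Suppose the algorithm always makes fewer than $2^\ell$ calls. Each call reveals at most one label of a word of length $\ell$. So every transcript preceding the choice of $x_1$ has the same probability for all values of $a_\emptyset$, and $x_1$ is independent of $a_\emptyset$. Averaging over labelings gives $\mathbb E\langle V_2,x_1\rangle\ge\frac78(1-1/p)>3/4$. This contradicts (5.12). $\square$
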